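# Distributed Computation of Convex Programs without Waiting: A Separate Convergence Rate for Every Link

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a feasible convex program whose costs, constraints and private variables are divided among the nodes of a connected graph. The functions are continuous, the sets are compact, and the costs are non-negative. We give an algorithm in which no node waits for a message. Messages may be delayed, lost, duplicated or reordered, and no bound on the delays is supplied. Each node solves its local subproblems exactly, and its output is the average of $t$ of their solutions. In every execution, the total cost is at most $O(1/V)$ above the optimum for a chosen parameter $V$, and the constraint violations are $O(\log(Vt)/t)$. The estimates at the two ends of a link differ by $O(A\log(Vt)/t)$, where $A$ is the largest lag on that link alone. The size of the network enters the last two bounds only inside the logarithm. Neither an interior point nor a Lagrange multiplier is needed. Worst-case examples show that no algorithm can improve the linear dependence on $A$ or, for entrywise error on general graphs, remove the logarithm of the network size.**

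***Index Terms*— Distributed Computing, Convex Optimization, Asynchronous Networks, Lyapunov Drift**

## I. Introduction

Suppose that $K$ processors must choose a common vector of public variables, while each holds its own cost, constraints and private variables. Neely [1] solves this problem by passing messages in lockstep over a spanning tree. Under an interior point assumption, his main theorem gives a cost at most $O(1/V)$ above the optimum, constraint violations of $O(V/t)$, and a disagreement of $O(V/\sqrt t)$ on each tree link after $t$ rounds. All three constants grow with $K$. In this paper we improve these bounds and drop the requirement that the network operate in lockstep.

The synchronous problem has been studied extensively. When Lagrange multipliers exist, drift analysis gives error $O(1/\sqrt t)$ [2]. Error $O(1/t)$ is attained by the alternating direction method of multipliers (ADMM) [3], by virtual queues with a proximal term [4], and by primal-dual methods [5]. The order $1/t$ in the number of rounds is optimal for black-box methods [6]. These analyses control a Euclidean norm of all residuals together, so the resulting bound for the worst link grows polynomially with the size of the problem. Logarithmic dependence on size is known for centralized box-simplex games [7][8], and for certain network programs when messages have unlimited length [9].

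A synchronizer [10] lets these distributed methods tolerate delay, but the slowest link then sets the pace. Asynchronous ADMM has $O(1/t)$ bounds under random activation [11], and on a server with a global bound on staleness [12]. Splitting methods are known to converge under bounded lags [13] and under random packet loss [14]. Rates that reflect individual link delays are given in [15] for smooth, strongly convex costs with known delay bounds. Rates that avoid the maximum delay are given in [16][17] for stochastic gradient methods on a server. We know of no earlier method for nonsmooth constrained programs that guarantees a rate for one link whatever happens on the others.

We make three contributions. First, we give such a method. Its cost guarantee holds under every pattern of delay and loss, and its rate on each link is determined by the lag on that link. Second, even in lockstep, its bounds on violation and disagreement depend only logarithmically on $V$ and on the size of the problem, without any constraint qualification. Third, we prove lower bounds that apply to all algorithms, including those with unlimited messages.

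Several ingredients are borrowed:

- The reflection step is that of Peaceman–Rachford splitting [18], applied link by link as in [19].
- Niemeyer and Slotine [20] transmit the accumulated value and energy of a wave to keep a delayed channel passive. Waves are used for optimization under constant delays in [21].
- Recovery from packet loss through running totals follows [22].
- Local inequalities are handled by the exponential method of multipliers [23].
- Quadratic terms with exponentially varying weights appear in Sherman's area convexity [7].

The new ingredient is a rule for pooling the waves on a link. It adapts the quadratic penalty and the amount of data in circulation to the observed lag, and it stores an amount that is exponential in the disagreement (Theorem 2).

Section II defines the problem and the network model. Section III gives the algorithm and the main theorem, which is proved in Section IV. Section V contains the lower bounds.

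## II. Problem Formulation

The network is a connected undirected graph with $K\ge2$ nodes and $L$ links. The problem is that of [1].

*Problem A:*

$$
\begin{aligned}
\text{Minimize:}\quad & \textstyle\sum_{k=1}^K g_k(x,p_k)\\
\text{Subject to:}\quad & f_{kc}(x,p_k)\le b_{kc} && \text{for all } k,c\\
& x\in\Omega\cap\Omega_k,\quad p_k\in\Theta_k && \text{for all } k
\end{aligned}
$$

Here $x\in\mathbb R^M$ is public, $p_k$ is private to node $k$, and $c$ indexes the scalar inequalities of node $k$. There are $I$ inequalities in total. All nodes know $\Omega$, and the other data with index $k$ are known only to node $k$.

We assume that the sets are compact and convex, that the functions are continuous and convex, and that $g_k\ge0$. We also assume feasibility. Fix an optimal solution $(x^*,p_1^*,\dots,p_K^*)$, with cost $g^*$. Define the *local set* $\mathcal X_k=(\Omega\cap\Omega_k)\times\Theta_k$.

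Partition the public coordinates into $J$ blocks $x^1,\dots,x^J$. After translating and scaling each block, we may assume

$$
\|x^i\|\le 1/2\qquad\text{for all } x\in\Omega,\ i\in\{1,\dots,J\}, \tag{1}
$$

where $\|\cdot\|$ is the Euclidean norm. Errors are measured block by block in these units. The choice $J=M$ gives the entrywise error used in [1], in units of the side of a box containing $\Omega$. The choice $J=1$ gives Euclidean error, in units of the diameter of a ball containing $\Omega$.

### A. Executions and Lag

An *execution* is a finite sequence of node steps and message deliveries, in any order. A step is placed in this sequence at the moment it reads its inputs. A message may be delivered at any later point, several times, or never, but it is not altered.

At the start of a step, the node chooses a *weight* $w>0$. Its *count* $T_k$ is the sum of its weights so far. With unit weights, the count is the number of iterations. Every message carries the count of its sender.

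Let $R_{kj}$ be the largest count that node $k$ has received from neighbor $j$, initially zero. Define

$$
A_{kj}=\max\Big\{0,\ \max_{\text{steps of }k}\,(T_k+w-R_{kj})\Big\}, \tag{2}
$$

where $T_k$ and $R_{kj}$ are evaluated at the start of the step. The *lag* of link $l=\{j,k\}$ is $A_l=A_{kj}+A_{jk}$.

We consider executions at whose end every node has the same count $t\ge1$. For example, each node can stop when its count reaches $t$. Put

$$
\rho_l=A_l/t .
$$

The first endpoint to take a step has received nothing, so $A_l>0$. Also $A_{kj}\le t$. Hence $0<\rho_l\le2$ in every such execution.

In *slotted operation*, each node takes one step of unit weight per slot, using messages from earlier slots. The counts then agree at the end of every slot. If every message arrives by the next slot, then $A_l=2$, and we call the execution *lockstep*.

## III. Optimization without Waiting

Nodes exchange *parcels*. A parcel for block $i$ is a triple $(m,r,s)$, where $m>0$ is its *mass*, $r>0$ is a scalar, and $s$ is a vector of the same dimension as $x^i$ with $r\ge2\|s\|$. Sums and positive multiples of parcels are parcels. The *normal form* of a parcel is the pair

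$$
W=\frac{r+\sqrt{r^2-4\|s\|^2}}{2},\qquad z=\frac{s}{W}. \tag{3}
$$

Since $W\ge r/2\ge\|s\|$ and $W^2-rW+\|s\|^2=0$, we have

$$
r=W(1+\|z\|^2),\qquad s=Wz,\qquad \|z\|\le1. \tag{4}
$$

For each neighbor $j$ and block $i$, node $k$ keeps a *pool* and an *outgoing total*. Both are triples, initially zero. The node also stores the last message accepted from $j$, initially zero, and a multiplier $U_{kc}$ for each of its inequalities, initially one. All nodes use the same parameter $V>0$.

*The Asynchronous Algorithm:* A message from $j$ is accepted only if its count exceeds $R_{kj}$. Node $k$ then subtracts the previously accepted totals from the new ones and adds the differences to its pools for $j$. Whenever it wishes, node $k$ chooses a weight $w$ and takes the following step.

1. For each neighbor $j$ and block $i$, let $m$ be the mass of the pool. If $m<w$, *top up* the pool by adding $(w-m,\,w-m,\,0)$. Then withdraw the multiple of the pool that has mass $w$. Let $(W_{ji},z_{ji})$ be the normal form of the withdrawn parcel.

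2. Choose $(x,p)\in\mathcal X_k$ to minimize
$$
wVg_k(x,p)+\sum_c U_{kc}\exp\big(w[f_{kc}(x,p)-b_{kc}]\big)+2\sum_{j,i}W_{ji}\|x^i-z_{ji}\|^2. \tag{5}
$$

3. Multiply each $U_{kc}$ by $\exp(w[f_{kc}(x,p)-b_{kc}])$. For each $j$ and $i$, put $y=2x^i-z_{ji}$ and add the parcel
$$
\big(w,\ W_{ji}(1+\|y\|^2),\ W_{ji}\,y\big) \tag{6}
$$
to the corresponding outgoing total. Increase $T_k$ by $w$, and send each neighbor its outgoing totals.

Problem (5) is convex and uses only the data of node $k$. The mass of every outgoing total equals $T_k$, so a message consists of $M+J+1\le 2M+1$ real numbers. Each link requires $O(M)$ memory. No spanning tree is built.

The output of node $k$ is the weighted average of its solutions:

$$
(x_k^{av},p_k^{av})=\frac1t\sum_{\text{steps of }k}w\,(x,p).
$$

Define the cost, the violations, and the disagreement on link $l=\{j,k\}$ by

$$
g^{av}=\sum_k g_k(x_k^{av},p_k^{av}),\qquad
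v_{kc}=f_{kc}(x_k^{av},p_k^{av})-b_{kc},\qquad
d_l=x_j^{av}-x_k^{av}.
$$

**Theorem 1:** *(Performance in Every Execution)* Under the assumptions of Section II, consider any execution at whose end all counts equal $t\ge1$. Then $(x_k^{av},p_k^{av})\in\mathcal X_k$ for all $k$, and

$$
V(g^{av}-g^*)+\sum_{l,i}\rho_l\exp\Big(\frac{\|d_l^i\|}{\rho_l}-1\Big)+\frac1t\sum_{k,c}\exp(tv_{kc})\ \le\ J\sum_l\rho_l+\frac It. \tag{7}
$$

In particular, with $C=2JL+I$, the following hold for every inequality, link and block:

$$
g^{av}\le g^*+\frac CV, \tag{8}
$$

$$
v_{kc}\le\frac{\ln\big(t(C+Vg^*)\big)}{t}, \tag{9}
$$

$$
\|d_l^i\|\le\frac{A_l}{t}\left(1+\ln\frac{t(C+Vg^*)}{A_l}\right). \tag{10}
$$

The proof is given in Section IV.

### A. Discussion

*Comparison with [1].* Bounds (8)–(10) correspond to inequalities (12)–(14) of that paper. Suppose we want a cost gap $\epsilon$ and a disagreement $\delta\le1$. The bound in [1] requires a number of lockstep rounds proportional to $(\epsilon\delta)^{-2}$, times a polynomial in $K$. Here we take $V=C/\epsilon$. A link whose lag is at most $A$ then has disagreement at most $\delta$ once $t$ exceeds an absolute constant times

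$$
\frac{A}{\delta}\,\ln\frac{C(1+g^*/\epsilon)}{\delta}.
$$

The other links may be arbitrarily slow, or may never deliver a message.

*Examples of lag.* The right side of (10) is increasing in $A_l$ on $(0,2t]$, so any upper bound on the lag in that range can be substituted.

- In slotted operation, suppose a link delivers by the next slot at least once in every $B$ consecutive slots, in each direction. Then $A_l\le2B$.
- Suppose instead that link $l$ delivers each message by the next slot independently with probability $q_l$. A union bound gives $A_l\le2\lceil q_l^{-1}\ln(2Lt/\eta)\rceil$ for all links, with probability at least $1-\eta$.
- With a common clock, a node can use as its weight the time elapsed since its previous step. If the steps of $j$ are at most $\sigma_j$ apart, and their results reach $k$ within time $B$, then $A_{kj}\le\sigma_j+B$. Thus a slow processor affects only the bounds for its own links.

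If some nodes crash, complete the execution with imaginary steps at those nodes whose messages are never delivered. This shows that (9) and (10) remain valid for the surviving nodes and the links between them.

*Lockstep with multipliers.* In lockstep, the right side of (7) is $C/t$, so $g^{av}\le g^*+C/(Vt)$. Let $\delta$ be the largest of the numbers $\|d_l^i\|$ and $v_{kc}$. If Lagrange multipliers exist for the agreement and inequality constraints, then $g^{av}\ge g^*-\Lambda\delta$, where $\Lambda$ is the sum of their norms. With $y=t\delta/2$, inequality (7) gives

$$
\exp(y-1)\le C+2V\Lambda y\le(C+2V\Lambda)\exp(y/2).
$$

Therefore $\delta\le4\big(1+\ln(C+2V\Lambda)\big)/t$. This recovers the $O(1/t)$ rate, with only logarithmic dependence of $\delta$ on the multipliers and the network size.

*Exact constraints and privacy.* A node may include any of its inequalities in $\mathcal X_k$ instead of penalizing them. The proof is unchanged, and those inequalities then hold exactly. If it includes all of them, its messages depend on its data only through the function

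$$
x\mapsto\min\{g_k(x,p):(x,p)\in\mathcal X_k\},
$$

up to an additive constant. This is because (5) has a unique minimizer in $x$. Two private models with the same such function therefore produce the same messages. As in [1], this is a statement of non-identifiability and is not a cryptographic guarantee.

For Lipschitz costs, Theorem 1 also bounds the global objective at the output of a single node.

**Corollary 1:** In the setting of Theorem 1, take $J=1$. Suppose there are no private variables or inequalities, every $\Omega_k$ equals $\Omega$, and every $g_k$ is $\Lambda$-Lipschitz on $\Omega$. Fix any spanning tree, and let $n_l$ be the number of nodes that tree link $l$ separates from node 1. Then

$$
\sum_k g_k(x_1^{av})-g^*\le\frac1V\sum_l\rho_l+\Lambda\sum_{l\text{ in tree}}n_l\,\rho_l\ln(V\Lambda n_l). \tag{11}
$$

*Proof:* The left side is at most $g^{av}-g^*+\Lambda\sum_{l\text{ in tree}}n_l\|d_l\|$. Bound $g^{av}-g^*$ by (7). Then apply, with $\gamma=\Lambda n_l$, the identity

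$$
\max_y\Big\{\gamma y-\frac{\rho}{V}\exp\Big(\frac y\rho-1\Big)\Big\}=\rho\gamma\ln(V\gamma).\qquad\square
$$

On a star centered at node 1, take $V=1/\Lambda$. The error in the average cost $\frac1K\sum_k g_k$ is then at most $\Lambda\bar A/t$, where $\bar A$ is the *average* of the link lags. This bound has no logarithm and no dependence on $M$, and the choice of $V$ uses no information about the delays.

## IV. Performance Analysis

We first prove a storage property of a single link, which holds however its endpoints choose their values in $\Omega$. We then combine it with the minimization in (5).

For a parcel with normal form $(W,z)$ and a vector $a$, define its *level* as

$$
\phi_a=W\exp(a\cdot z).
$$

Multiplying a parcel by a positive constant multiplies its level by the same constant.

**Lemma 1:** Let $\|a\|\le1/2$. Suppose a parcel satisfies

$$
(r,s)=\sum_{\nu}W_\nu\big(1+\|z_\nu\|^2,\ z_\nu\big),
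$$

where the sum is finite, $W_\nu>0$, and $\|z_\nu\|\le2$. Then its level is at least $\sum_\nu W_\nu\exp(a\cdot z_\nu)$.

*Proof:* Let $(W,z)$ be the normal form, and put $\Delta=W-\sum_\nu W_\nu$. Expanding and using (4) gives

$$
\sum_\nu W_\nu(z_\nu-z)=\Delta z,\qquad
\sum_\nu W_\nu\|z_\nu-z\|^2=\Delta(1-\|z\|^2). \tag{12}
$$

If $\|z\|<1$, the second identity shows that $\Delta\ge0$. If $\|z\|=1$, it shows that every $z_\nu$ equals $z$, and the first identity then gives $\Delta=0$.

We have $|a\cdot(z_\nu-z)|\le3/2$, and $\exp(y)\le1+y+y^2$ for $|y|\le3/2$. Hence

$$
\sum_\nu W_\nu\exp\big(a\cdot(z_\nu-z)\big)
\le\sum_\nu W_\nu+\Delta\,a\cdot z+\frac\Delta4(1-\|z\|^2)
\le\sum_\nu W_\nu+\frac{3\Delta}4\le W.
$$

Multiplying by $\exp(a\cdot z)$ proves the lemma. $\square$

By (4), the lemma implies that the level of a sum of parcels is at least the sum of their levels. By (1) and (4), the vector $y$ in (6) has norm at most 2. The lemma therefore also shows that parcel (6) has level at least $W_{ji}\exp(a\cdot y)$.

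Now fix a link $l=\{j,k\}$ and a block $i$. A parcel created in (6) is *in transit* until the other endpoint accepts a message whose total includes it. The *parcels of the link* are its nonempty pools and its parcels in transit.

Accepting a message merges some parcels in transit into a pool. Each parcel is merged at most once, and a parcel whose message was lost remains in transit until a later total is accepted. This description therefore covers delay, loss, duplication and reordering.

For $\|u\|\le1/2$, define the *storage*

$$
H_l^i(u)=\sum_{\text{parcels of the link}}(r-2s\cdot u).
$$

**Theorem 2:** *(Storage on a Link)* Suppose the endpoints follow the parcel rules, with arbitrary choices $x\in\Omega$ in Step 2, and both end with count $t$. Then, at the end of the execution:

(a) $\displaystyle H_l^i(u)=A_l+\sum 4W\,(x^i-z)\cdot(x^i-u)$. The sum runs over the steps of both endpoints, and $(W,z)$ is the normal form withdrawn for this link and block.

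(b) $\displaystyle H_l^i(u)\ge A_l\exp\big(t\|d_l^i\|/A_l-1\big)$.

*Proof:* Let $\mu$ be the mass added so far by top-ups to the pool at node $k$. Between steps, that pool has mass $\mu+R_{kj}-T_k$. A step thus replaces $\mu$ by $\max\{\mu,\ T_k+w-R_{kj}\}$. By (2), the final value of $\mu$ is $A_{kj}$. All other operations conserve mass, so the parcels of the link end with total mass $A_l$.

To prove (a), note that merging and splitting do not change the storage, and that a top-up increases it by the mass added. By (4), a withdrawn parcel stores

$$
r-2s\cdot u=W\big(1-\|u\|^2+\|z-u\|^2\big). \tag{13}
$$

The parcel (6) that replaces it stores the same expression with $y=2x^i-z$ in place of $z$. The change is

$$
W\big(\|y-u\|^2-\|z-u\|^2\big)=4W(x^i-z)\cdot(x^i-u).
$$

Summing these changes proves (a).

To prove (b), choose $a$ with $\|a\|=1/2$ and $2a\cdot d_l^i=\|d_l^i\|$, where $d_l=x_j^{av}-x_k^{av}$. Give the level $\phi=\phi_a$ to each parcel that is at node $k$ or in transit to it. Give the level $\phi=\phi_{-a}$ to each parcel that is at node $j$ or in transit to it. Define

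$$
\Phi=\sum_{\text{parcels of the link}}m\ln(\phi/m),
$$

which is initially zero. We use the log-sum inequality: for positive numbers $m_\nu$ and $\phi_\nu$,

$$
\sum_\nu m_\nu\ln\frac{\phi_\nu}{m_\nu}\le\Big(\sum_\nu m_\nu\Big)\ln\frac{\sum_\nu\phi_\nu}{\sum_\nu m_\nu}. \tag{14}
$$

Each operation affects $\Phi$ as follows.

- A merge joins parcels that use the same sign of $a$. By Lemma 1 and (14), it does not decrease $\Phi$.
- A top-up introduces a parcel whose level equals its mass, and then merges it into the pool. It does not decrease $\Phi$.
- A withdrawal splits a parcel proportionally, which leaves $\Phi$ unchanged.
- At node $j$, Step 3 replaces a parcel of mass $w$ and level $W\exp(-a\cdot z)$ by one of mass $w$ and level at least $W\exp(a\cdot(2x^i-z))$. The change in $\Phi$ is at least $2w\,a\cdot x^i$.
- At node $k$ the signs are reversed, so the change in Step 3 is at least $-2w\,a\cdot x^i$.

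Both endpoints have total weight $t$. Hence the final value of $\Phi$ is at least $2t\,a\cdot d_l^i=t\|d_l^i\|$. Applying (14) to all the final parcels gives

$$
\sum\phi\ \ge\ A_l\exp\big(t\|d_l^i\|/A_l\big). \tag{15}
$$

Finally, (13) holds for any parcel with its normal form, so each parcel stores at least $3W/4$. Its level is at most $W\exp(1/2)$. Since $4/3<\exp(1/2)$, its storage is at least $\exp(-1)$ times its level. Together with (15), this proves (b). $\square$

### A. Proof of Theorem 1

The averages lie in the local sets by convexity. We use the Lyapunov function

$$
\sum_{l,i}H_l^i(x^{*i})+\sum_{k,c}U_{kc},
$$

whose initial value is $I$.

Consider a step of node $k$ with weight $w$ and minimizer $(x,p)$. Write

$$
g_k^*=g_k(x^*,p_k^*),\qquad h_c=f_{kc}(x,p)-b_{kc},\qquad U_{kc}^+=U_{kc}\exp(wh_c).
$$

For $\theta\in[0,1]$, the point $(1-\theta)(x,p)+\theta(x^*,p_k^*)$ lies in $\mathcal X_k$. By convexity and the feasibility of $(x^*,p_k^*)$, the value of (5) at this point is at most

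$$
\begin{aligned}
\psi(\theta)={}&wV\big[(1-\theta)g_k(x,p)+\theta g_k^*\big]+\sum_cU_{kc}\exp\big((1-\theta)wh_c\big)\\
&+2\sum_{j,i}W_{ji}\big\|x^i-z_{ji}+\theta(x^{*i}-x^i)\big\|^2.
\end{aligned}
$$

The function $\psi$ is smooth, and $\psi(0)$ is the minimum value of (5). Thus $\psi'(0)\ge0$, which reads

$$
\sum_cU_{kc}^+\,wh_c+\sum_{j,i}4W_{ji}(x^i-z_{ji})\cdot(x^i-x^{*i})\le wV\big[g_k^*-g_k(x,p)\big].
$$

Also $U_{kc}^+-U_{kc}=U_{kc}^+\big(1-\exp(-wh_c)\big)\le U_{kc}^+\,wh_c$. We obtain the drift bound

$$
\sum_c(U_{kc}^+-U_{kc})+\sum_{j,i}4W_{ji}(x^i-z_{ji})\cdot(x^i-x^{*i})\le wV\big[g_k^*-g_k(x,p)\big]. \tag{16}
$$

Sum (16) over all steps of all nodes. Use Theorem 2(a) with $u=x^{*i}$ on the left, and Jensen's inequality on the right. In terms of the final values, this gives

$$
\sum_{k,c}U_{kc}-I+\sum_{l,i}H_l^i(x^{*i})-J\sum_lA_l\le Vt\,(g^*-g^{av}). \tag{17}
$$

Jensen's inequality also gives

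$$
U_{kc}=\exp\Big(\sum_{\text{steps of }k}wh_c\Big)\ge\exp(tv_{kc}).
$$

Insert this bound and Theorem 2(b) into (17), and divide by $t$. The result is (7).

Since $\rho_l\le2$ and $t\ge1$, the right side of (7) is at most $C$. Discarding the exponential terms proves (8). Since $g^{av}\ge0$, each exponential term in (7), including its coefficient, is at most $C+Vg^*$. Taking logarithms proves (9) and (10). $\square$

## V. Lower Bounds

We now consider an arbitrary algorithm that runs for $t$ slots. It may be randomized and may send messages of unlimited length. Its nodes may know the graph and the entire pattern of delays and losses, but each begins with only its own problem data. We require only that, on feasible problems, node $k$ output a point of $\Omega\cap\Omega_k$. As before, $d_l$ is the difference of the outputs across link $l$.

The problems below have $\Omega=[-1/2,1/2]^M$ and zero costs. They have no inequalities or private variables.

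**Theorem 3:** *(Lower Bounds for Arbitrary Algorithms)*

(a) Let $B_1,\dots,B_{K-1}$ be positive integers such that, for some $n$,

$$
B_1+\dots+B_n=B_{n+1}+\dots+B_{K-1}=t.
$$

On the path with $K$ nodes, there is a pattern in which link $l$ loses the messages of $B_l$ consecutive slots and delivers all others by the next slot, with the following property. For every algorithm, some feasible problem with $M=1$ has a link $l$ with

$$
\mathbb E|d_l|\ge\frac{B_l}{2t}\ge\frac{A_l}{8t}.
$$

(b) Let $M\ge8$, $B\ge1$ and $t\ge BM$ be integers. There is a connected graph with at most $9\cdot2^Mt/B$ nodes with the following property when every message takes $B$ slots. For every algorithm, some feasible problem has a link $l$ and a coordinate $i$ with

$$
\mathbb E|d_l^i|\ge\frac{BM}{18t}=\frac{MA_l}{36t}.
$$

*Proof:* We use an indistinguishability argument of the kind standard for local algorithms [24]. Say that a node *influences* itself and every node that it can reach through a chain of messages before the outputs are produced.

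We will assign sets $\Omega_k$ so that, for each link, the sets of all nodes influencing either endpoint have a common point. For a given link, replacing every other set by $\Omega$ then gives a feasible problem. This replacement does not change the joint distribution of the two outputs on that link. It is therefore enough to find a link with large disagreement under the original assignment, even though that assignment is infeasible. The same observation shows that every output under the original assignment lies in its node's set.

For (a), let link $l$ join nodes $l$ and $l+1$. Schedule the outages of links $1,\dots,n$ one after another, so that they fill slots $1,\dots,t$. Do the same for links $K-1,\dots,n+1$, in that order.

By induction on $l\le n$, information from node 1 cannot cross link $l$ in a message sent during the first $B_1+\dots+B_l$ slots. Thus node 1 influences none of the nodes $n+1,\dots,K$. Symmetrically, node $K$ influences none of the nodes $1,\dots,n+1$. No link is influenced by both.

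Set $\Omega_1=\{-1/2\}$ and $\Omega_K=\{1/2\}$, and let all other sets equal $\Omega$. Then

$$
\sum_l\mathbb E|d_l|\ge1=\sum_l\frac{B_l}{2t},
$$

so some link has $\mathbb E|d_l|\ge B_l/(2t)$. Also $A_l\le2(B_l+1)\le4B_l$.

For (b), start with the hypercube whose corners are the vectors $u\in\{-1,1\}^M$. Replace each edge by a path of

$$
n=\left\lceil\frac{8t}{BM}\right\rceil\le\frac{9t}{BM}
$$

links. The graph has $L=M2^{M-1}n$ links and at most $L+1\le9\cdot2^Mt/B$ nodes. Give corner $u$ the set $\{x\in\Omega:u\cdot x\ge M/4\}$, and give all other nodes the set $\Omega$.

Influence travels at most $t/B$ links. Consider a link on one of the paths leaving corner $u'$. Any corner $u$ that influences one of its endpoints differs from $u'$ in at most $1+t/(Bn)\le M/4$ coordinates. Hence $u\cdot u'/2\ge M/4$, and $u'/2$ is the required common point.

Let $x_u$ be the output at corner $u$, and let $u(i)$ be $u$ with coordinate $i$ negated. Let $\delta$ be the largest value of $\mathbb E|d_l^i|$ over all links and coordinates. Then

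$$
\frac M4\le\frac1{2^M}\sum_u\mathbb E[u\cdot x_u]
=\frac1{2^{M+1}}\sum_{i=1}^M\sum_u u^i\,\mathbb E\big[x_u^i-x_{u(i)}^i\big]
\le\frac{Mn\delta}{2}.
$$

Thus $\delta\ge1/(2n)\ge BM/(18t)$. Every link has $A_l=2B$, which completes the proof. $\square$

Part (a) shows that the factors $A_l/t$ in (10) cannot all be reduced by more than a constant. It also shows that the maximum in (2) cannot be replaced by a time average. Indeed, take $t$ to be a square and every $B_l=\sqrt t$. The quantity $T_k+w-R_{kj}$ then has time average at most 2 on every link, yet some disagreement is at least $1/(2\sqrt t)$.

In part (b), suppose also that $t/B\le2^M$. Then $M=\Theta(\log K)$, and (10) with $J=M$ gives disagreement $O(MA_l/t)$. On this family, Theorem 1 is therefore optimal up to an absolute constant, including its logarithm. We have not shown that the logarithm of $V$ is necessary. Nor have we shown that the full logarithm of $K$ is necessary on trees or for Euclidean error.

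## VI. Conclusions

The cost guarantee of [1] can be retained on a network with arbitrary delays and losses, without an interior point assumption. The disagreement on a link with lag $A$ is then $O(A\log(Vt)/t)$, regardless of the behavior of the other links. The algorithm requires exact solutions of local convex subproblems and messages of at most $2M+1$ real numbers. Its analysis rests on the fact that a link stores an amount exponential in its accumulated disagreement divided by its lag. It remains open whether the logarithmic dependence on $V$ can be removed with messages of this size.
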